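\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{WY}{Rank one theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Unbounded Multistability and Chaos for Oscillators\\ Coupled via Two Excitable Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how complicated the Orr--Ermentrout chain of two identical oscillators and two excitable cells can be. Simulations have shown bistability and apparent chaos. We prove that the number of coexisting attractors is unbounded and that chaos does occur. Our examples lie just above the firing threshold. Each excitable cell fires about once in $m$ oscillator cycles, with $m$ large, and the coupling between these cells is of order $m^{-3}$. We first take any excitability $1<b\le 3/2$, which includes the simulated value, and any feedback strength $c_{oe}\in(0,1)$ outside a discrete set. For each $\rho>0$, we find couplings with at least $(1-\rho)m$ stable nonsynchronous periodic orbits. At other couplings there are horseshoes with arbitrarily many symbols, and all synchronous periodic orbits are unstable although each half of the chain locks stably by itself. Finally, for $c_{oe}$ close to $1$ and then $b$ close to $1$, we obtain chaotic attractors with SRB measures for a positive-measure set of couplings.
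\end{abstract}

\maketitle

\section{Introduction}

Pacemaker cells often communicate through tissue that is excitable but does not oscillate. Such tissue carries two kinds of signal: a small oscillation that is always present, and an occasional spike. It is natural to ask how many different rhythms these signals can support when the tissue is very small.

Orr and Ermentrout \cite{OE,Orr} introduced a phase model for this situation, in which two oscillators (O cells) sit at the ends of a chain of excitable (E) cells. For the OEEO chain they computed several regions of bistability and a trajectory that appears chaotic. They also made two observations about synchrony. One is that stable $1{:}m$ locking of a single OE pair goes with stable synchrony of the chain. The other is that a short chain whose E cells all fire has no stable state except synchrony. These findings are numerical, and the OEEO computations use the value $0.5$ for the coupling between the E cells. We know of no proof of chaos in this chain, and no lower bound on its number of attractors beyond those computations.

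Several related systems have been studied. Two coupled units near a saddle-node bifurcation of \emph{equilibria} are analyzed in \cite{BM,APS}, and time-reversal symmetry in pairs of excitable rotators in \cite{BWYK}. Chaos among three theta neurons has been found numerically \cite{Laing,Pik}. Simulations of coupled bursting neurons show several locked states that are tied to the spikes within a burst \cite{JBS}. This is the closest analogue that we know of the multistability proved here.

We show that the bistability of \cite{OE} can be improved to any number of attractors, and that the chain has chaos that is seen from a set of initial data of positive volume. We also show that neither observation about synchrony extends to all couplings. The mechanism uses both signals. A spike shifts the adjacent oscillator by an amount that depends on the phase at which it occurs. Between spikes, the small oscillations convert a phase difference of the oscillators into a change of the next spike times. Near the firing threshold, this conversion has a very large gain.

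We borrow three ideas. The description of a saddle-node of periodic orbits by a transition map comes from \cite{NPT}, and was used to find strange attractors in \cite{DRV}. The horseshoes are constructed by the anti-integrable method of \cite{AA,AMB}. The SRB measures come from the theory of Wang and Young \cite{WYref}, which has been applied to kicked limit cycles, for example in \cite{OS}. Our contribution is to derive a limiting return map for the chain and to prove, without numerical input, that it has the properties these methods need.

We first locate the firing threshold of one OE pair and study the effect of a single spike. We then couple two pairs and derive the return map, from which the stable orbits and horseshoes follow. We finally construct the chaotic attractors and discuss what remains open.

\section{Methods}

Write $\alpha=c_{oe}$, $\beta=c_{eo}$ and $c=c_{ee}$ for the three couplings of \cite{OE}. As in that paper, they lie in $(0,1)$ and the oscillators have frequency $1$. The OEEO chain is
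\begin{equation}\label{eq:chain}
\begin{aligned}
\dot x&=1+\alpha\sin(y_1-x),\\
\dot y_1&=1-b\cos y_1+\beta\sin(x-y_1)+c\sin(y_2-y_1),\\
\dot y_2&=1-b\cos y_2+\beta\sin(z-y_2)+c\sin(y_1-y_2),\\
\dot z&=1+\alpha\sin(y_2-z),
\end{aligned}
\end{equation}
where all variables are angles and $b>1$. The simulations in \cite{OE} use $b=1.1$. An E cell \emph{fires}, or \emph{spikes}, when it passes through $\pi$. A \emph{$1{:}m$ orbit} is a periodic orbit on which each E cell turns once and each O cell turns $m$ times. A solution is \emph{synchronous} if $x=z$ and $y_1=y_2$. It then solves the equations of a single OE pair, which in the variables $u=x-y-\pi/2$ and $y$ read
\begin{equation}\label{eq:pair}
\dot y=Y:=1-b\cos y+\beta\cos u,\qquad \dot u=D:=b\cos y-(\alpha+\beta)\cos u .
\end{equation}
We put $X:=\dot x=D+Y=1-\alpha\cos u$. Since $X>0$, there are no equilibria. The pair is reversible under $(u,y,t)\mapsto(-u,-y,-t)$.

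We use the persistence of normally attracting curves and of hyperbolic sets \cite{HPS}. We also use the following criterion (see \cite[Theorem 7.6.5]{Henry} and \cite{AMB}). A compact invariant set of a diffeomorphism $T$ is uniformly hyperbolic if, along its orbits $(p_n)$, the operators $(v_n)\mapsto(v_{n+1}-DT(p_n)v_n)$ on bounded sequences have uniformly bounded inverses.

An \emph{SRB measure} is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. If an SRB measure of a map has no zero exponent, then the stable manifolds of its typical points fill a set of positive volume, and the points of this set also have a positive exponent \cite{PS,Ruelle}. We need the following special case of the main theorem of \cite{WYref}.

\begin{WY}
Let $I$ be a compact interval, $\mathbb D$ the closed unit disk, and $f_q:I\times\mathbb D\to\operatorname{int}I$ a $C^3$ family. Suppose that at $q=q_*$:
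\begin{enumerate}
\item[(i)] $f_q(\cdot,0)$ has negative Schwarzian derivative, only repelling periodic orbits, and a single critical point, which is nondegenerate and is eventually mapped to a fixed point;
\item[(ii)] this iterate of the critical point and the fixed point separate with nonzero speed as $q$ varies;
\item[(iii)] the derivative of $f_q$ in the disk variables is nonzero at the critical point.
\end{enumerate}
Consider a family of embeddings of $I\times\mathbb D$ into itself, each with Jacobian determinant varying by a factor of at most $2$. If the family is sufficiently $C^3$ close to $(f_q,0)$, jointly in the variables and $q$, then it has an SRB measure for a set of $q$ of positive Lebesgue measure.
\end{WY}

\section{Results}

We begin with the two main statements. In both, $\beta_*=\beta_*(\alpha,b)$ is the firing threshold constructed in Lemma~\ref{lem:threshold}.

\begin{theorem}\label{thm:main}
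Let $1<b\le3/2$. There is a set $\mathcal E\subset(0,1)$, with no accumulation point in $[0,1)$, such that the following holds for each $\alpha\in(0,1)\setminus\mathcal E$. For all large $m$ there is $\beta_m=\beta_*+O(m^{-2})$ at which the OE pair has a hyperbolic attracting $1{:}m$ orbit, and the chain with $\beta=\beta_m$ and $c=\kappa/(2m)^3$ has these properties.
\begin{enumerate}
\item[(a)] Given $\rho>0$, fix $\kappa>0$ small enough. For all large $m$, the chain has at least $(1-\rho)m$ asymptotically stable $1{:}m$ orbits that are not synchronous.
\item[(b)] Given an integer $N\ge1$, fix $\kappa$ large enough. For all large $m$, every synchronous periodic orbit is linearly unstable. Moreover, a return map has a uniformly hyperbolic invariant set on which it is conjugate to the full shift on integer sequences $(k_n)_{n\in\Z}$ with $|k_n|\le N$. On the orbit with code $(k_n)$, the oscillator $x$ makes $m+(k_{n+1}-k_n)$ cycles between spikes $n$ and $n+1$ of $y_1$, to the nearest integer. The corresponding number for $z$ and $y_2$ is $m-(k_{n+1}-k_n)$.
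\end{enumerate}
\end{theorem}

A horseshoe need not attract, so the second statement concerns chaos that can be observed.

\begin{theorem}\label{thm:srb}
There is $\alpha_0<1$ such that for each $\alpha\in(\alpha_0,1)$ there is $b_0>1$ with the following property. For each $b\in(1,b_0)$ and all large $m$, there are $\beta_m=\beta_*+O(m^{-2})$ and a positive-measure set of couplings $c$, of order $m^{-3}$, for which the chain has an attracting set that contains no synchronous solution and carries an SRB measure. For these parameters, a set of initial data of positive volume has a positive Lyapunov exponent.
\end{theorem}

\subsection{OE pair}

\subsubsection{Firing threshold}

Where $D>0$, the orbits of (\ref{eq:pair}) solve $dy/du=F$, with $F=Y/D=X/D-1$. We have
\begin{equation}\label{eq:F}
F_u=-\frac{(\alpha+\beta-\alpha b\cos y)\sin u}{D^2},\qquad
F_y=\frac{bX\sin y}{D^2},\qquad
F_\beta=\frac{(1+F)^2\cos u}{X}.
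\end{equation}
Also $F_{yy}>0$ wherever $D>0$ and $|y|<\pi/2$.

\begin{lemma}\label{lem:threshold}
For $1<b\le3/2$ and $0\le\alpha<1$ there is an analytic function $\beta_*\in(b-1,1)$ with the following properties. At $\beta=\beta_*$ the pair has a periodic orbit $\Gamma=\{y=h(u)\}$, where $h$ is odd and $2\pi$-periodic. Every other orbit tends to $\Gamma$ as $t\to\pm\infty$. Along $\Gamma$ we have $D>0$ and $F_{yy}>0$, and with $P(u)=\exp(-\int_0^uF_y)$,
\begin{equation}\label{eq:pos}
\int_0^{2\pi}PF_\beta\,du>0,\qquad \int_0^{2\pi}P(1+F)h'\,du>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $b-1<\beta<b-(1+\alpha)/2$ and $g=\alpha+2\beta$, so that $\beta<1$ and $1+g<2b$. The region
\[
U=\{|y|<\pi/2,\ X<2D\}=\{|y|<\pi/2,\ 2b\cos y>1+g\cos u\}
\]
contains the line $y=0$. In $U$ we have $D>0$ and $|F|<1$. On the curve $X=2D$,
\[
\frac{d}{dt}(2D-X)=D(g\sin u-2b\sin y),\qquad (2b\sin y)^2-(g\sin u)^2\ge4b^2-(1+g)^2>0 .
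\]
Also $Y>0$ at $y=\pm\pi/2$. So orbits cross the upper boundary of $U$ strictly outward and the lower boundary strictly inward.

Let $h$ be the solution with $h(0)=0$. Put $E(\beta)=h(\pi)$ if it stays in $U$ for $0\le u\le\pi$, and $E(\beta)=+\infty$ otherwise. The sets $\{E<0\}$ and $\{E>0\}$ are open. At $\beta=b-1$ we have $F(u,0)<0$ on $(0,\pi]$, so $E<0$ near this endpoint. At the other endpoint,
\[
F(u,u)=\frac{2(1-\alpha\cos u)}{(1-\alpha)\cos u}-1>1
\]
for small $u>0$. Hence $h(u)\ge u$ and $F(u,h(u))>1$ there, and $E=+\infty$ near this endpoint. Thus $E$ has a zero.

At any zero of $E$, reversibility makes $h$ odd and periodic, and then $P$ is even and periodic. On $[0,\pi]$ the function $F(u,0)$ changes sign once, from positive to negative. If $h$ had a zero in $(0,\pi)$, it would be negative from its first such zero up to and including $u=\pi$. Therefore $h>0$ on $(0,\pi)$. By (\ref{eq:F}) and $\beta>b-1$, we have $F_u<0<F_y$ on this arc. So for $j=1,2$,
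\[
\frac{d}{du}\big[P(1+F)^j\big]=P(1+F)^{j-1}\Big[jF_u+\big((j-1)F-1\big)F_y\Big]<0 .
\]
The case $j=2$ shows that $PF_\beta$ is $\cos u$ times a decreasing function on $(0,\pi)$, so its integral over $(0,\pi)$ is positive. The case $j=1$ gives
\[
\int_0^\pi P(1+F)h'\,du=-\int_0^\pi[P(1+F)]'h\,du>0 .
\]
Both integrands are even, which proves (\ref{eq:pos}). Also $E'(\beta)=P(\pi)^{-1}\int_0^\pi PF_\beta\,du>0$ at every zero. Hence the zero $\beta_*$ is unique, and it is analytic in $(\alpha,b)$.

Suppose there is a second periodic orbit. It is disjoint from $\Gamma$ and cannot be contractible, so $y$ is periodic along it. At an extremum of $y$ we have $Y=0$, which places that point in $U$. The orbit cannot cross $y=\pm\pi/2$ and could not return after leaving $U$, so it is a graph $\tilde h$ inside $U$. By convexity, $(\log|\tilde h-h|)'-F_y(u,h)$ has a strict sign. This is impossible, because both terms have mean zero. The Poincar\'e--Bendixson theorem on the torus cut along $\Gamma$ completes the proof.
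\end{proof}

\subsubsection{The effect of one spike}

Let $2\pi/\Omega$ be the period of $\Gamma$. In differential equations, a prime now denotes the derivative in $\tau=\Omega t$. Give weight $2$ to $\nu=\beta-\beta_*$ and weight $1$ to the coordinate transverse to $\Gamma$. We write $O_j$ for a function whose Taylor series in these two variables starts at weight $j$ or higher.

\begin{lemma}\label{lem:normal}
For small $\nu$ there are smooth coordinates $(\vt,\xi)\in(\R/2\pi\Z)\times(\R\cup\{\infty\})$ on the torus, homotopic to $(u,\tan(y/2))$, in which
\begin{equation}\label{eq:normal}
\vt'=1+O_2,\qquad \xi'=\mu+\xi^2+O_4 .
\end{equation}
Here $\mu$ is a positive multiple of $\nu$. The coordinates depend smoothly on $\nu$, and near $\Gamma$ they are analytic in the variables and all parameters.
\end{lemma}

\begin{proof}
Start with $\eta=2P(u)\tan\frac12(y-h(u))$ and with the odd function $\vt(u)$ that equals $\tau$ along $\Gamma$. Then
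\[
\vt'=1+\gamma_1(\vt)\eta+O_2,\qquad \eta'=\gamma_0(\vt)\nu+\gamma_2(\vt)\eta^2+O_3 .
\]
The means
\[
\bar\gamma_0=\frac1{2\pi}\int_0^{2\pi} PF_\beta\,du,\qquad \bar\gamma_2=\frac1{4\pi}\int_0^{2\pi} \frac{F_{yy}}{P}\,du
\]
are positive by Lemma~\ref{lem:threshold}. By reversibility, both right sides are even in $(\vt,\eta)$. The substitutions below are odd and so preserve this property.

The function $\gamma_1$ is odd and has mean zero. We remove it by subtracting $\eta\int_0^\vt\gamma_1$ from $\vt$. Next we subtract $\nu\int_0^\vt(\gamma_0-\bar\gamma_0)+\eta^2\int_0^\vt(\gamma_2-\bar\gamma_2)$ from $\eta$, which replaces $\gamma_0,\gamma_2$ by their means. The terms of weight $3$ in $\eta'$ are multiples of $\nu\eta$ and $\eta^3$. Their coefficients are odd in $\vt$, so a substitution of the same kind removes them. Finally, put $\xi=\bar\gamma_2\eta$ and $\mu=\bar\gamma_0\bar\gamma_2\nu$.

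Each substitution changes one coordinate, by an amount whose derivative in that coordinate is small near $\Gamma$. Cutting it off outside a thin neighborhood of $\Gamma$ therefore gives a diffeomorphism of the torus when $\nu$ is small.
\end{proof}

Set $\nu=0$ and $\sigma=-1/\xi$. The complement of $\Gamma$ becomes the cylinder $\sigma\in\R$, and we lift $\vt$ to $\R$. For large $|\sigma|$, both $\vt'$ and $\sigma'$ equal $1+O(\sigma^{-2})$. By Lemma~\ref{lem:threshold}, every orbit runs from $\sigma=-\infty$ to $\sigma=+\infty$, firing once on the way. Define functions $M$ and $\Delta$ by
\begin{equation}\label{eq:scatter}
s=\lim_{\tau\to-\infty}(\vt-\sigma),\qquad M(s)=\lim_{\tau\to+\infty}(\vt-\sigma),\qquad \Delta(s)=\big[\vt-\tau\big]_{-\infty}^{+\infty}.
\end{equation}
Thus $s$ and $M(s)$ are the phase of the spike as extrapolated from the past and from the future, and $\Delta(s)$ is the resulting shift of the oscillator.

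To justify this definition, use $\sigma$ as the independent variable for $|\sigma|\ge\sigma_0$, with $\sigma_0$ large. The equations for $\vt-\sigma$ and $\vt-\tau$ have right sides that are $O(\sigma^{-2})$ together with their derivatives. This remains true for $\vt$ and the parameters in a fixed complex neighborhood. Hence the limits exist, are analytic in the data and parameters, and are attained together with all derivatives. The maps taking $\vt-\sigma$ at $\pm\sigma_0$ to its limit are close to the identity, and the flow from $-\sigma_0$ to $\sigma_0$ gives an analytic circle diffeomorphism. So $M$ and $\Delta$ are analytic in $(s,\alpha,b)$, $M'>0$, and $M(s)-s$ and $\Delta(s)$ are $2\pi$-periodic.

One more function will describe the interaction between spikes. Regard $P$, $F$ and $y=y_\Gamma$ on $\Gamma$ as functions of $\vt$, and put
\begin{equation}\label{eq:K}
K(\phi)=\frac{\bar\gamma_2}{4\Omega}\int_0^{2\pi}P(1+F)\sin\big(y_\Gamma(\vt)-y_\Gamma(\vt-\phi)\big)\,d\vt .
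\end{equation}
This function is odd and $2\pi$-periodic, and $K'(0)>0$ by (\ref{eq:pos}).

\subsubsection{Dependence on the phase of the spike}

All of our examples need the effect of a spike to depend on its phase. We prove this for small $\alpha$ with a winding number, and then use analyticity.

\begin{lemma}\label{lem:nondeg}
Fix $1<b\le3/2$. The set $\mathcal E$ of $\alpha\in(0,1)$ for which $\Delta'\equiv0$ or $M'\equiv1$ has no accumulation point in $[0,1)$.
\end{lemma}

\begin{proof}
Let $\chi=u+y$. The orbits are graphs $y(\chi,s)$ that solve $y_\chi=Q:=Y/X$. On the lines $\chi=\pm2\pi n$ near $\Gamma$, both $y$ and $\vt$ are, up to multiples of $2\pi$, fixed analytic functions of $\xi=-1/\sigma$, and $dy/d\xi\ne0$. By (\ref{eq:scatter}), as $n\to\infty$ we have $\sigma=\mathrm{const}-s+o(1)$ at $\chi=-2\pi n$ and $\sigma=\mathrm{const}-M(s)+o(1)$ at $\chi=2\pi n$. The constants depend only on $n$, and these relations can be differentiated in $s$. In particular, $y_s=O(\chi^{-2})$, uniformly for small $\alpha$.

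Write $\{\cdot,s\}$ for the Schwarzian derivative. By its chain rule, $\{y,s\}+y_s^2/2$ tends to $0$ at the first end and to $\{M,s\}$ at the second. Its derivative in $\chi$ is $(Q_{yyy}+Q_y)y_s^2$. Since also $d\tau=\Omega\,d\chi/X$, we obtain
\begin{equation}\label{eq:two}
\Delta'(s)=-\alpha\Omega\int_\R\frac{\sin u}{X^2}\,y_s\,d\chi,\qquad
\{M,s\}=\int_\R(Q_{yyy}+Q_y)\,y_s^2\,d\chi .
\end{equation}
Now $Q=Y+\alpha Y\cos u/X$ and $Y_{yyy}+Y_y=0$ at fixed $\chi$. So both expressions, divided by $\alpha$, have limits as $\alpha\to0$. We show that neither limit vanishes identically. Relabeling the orbits multiplies these limits by nonzero factors, so we may use any convenient label $s$.

At $\alpha=0$ we take $\chi=t$. Then $\dot y=1-\Re(HW)$, where $W=e^{iy}$ and $H=b-\beta e^{-it}$. Write $He^{iy_\Gamma}=G_1+iG_2$. Here $G_1=D>0$ and $G_2$ is odd in $t$. The variable $v=-\cot\frac12(y-y_\Gamma)$ satisfies the linear equation $\dot v=G_1-G_2v$. Define $\zeta=\zeta_1+i\zeta_2$ by
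\[
\zeta_2=C\exp\int_0^tG_2,\qquad \zeta_1=\int_0^t\zeta_2G_1,
\]
with $C>0$ chosen so that $\zeta(t+2\pi)=\zeta(t)+2\pi$. Then $\dot\zeta=\zeta_2He^{iy_\Gamma}$, and the solutions are $v=(\zeta_1-s)/\zeta_2$. Hence
\[
W=e^{iy_\Gamma}\Big(1-\frac{2i\zeta_2}{\zeta-s}\Big),\qquad
W_s=iWy_s=\frac{-2i\dot\zeta}{H(\zeta-s)^2}.
\]
We have $y_s\sin u=\Re(e^{-it}W_s)$ and $(\partial_y^3+\partial_y)(Y\cos u)=\Re(3iHe^{-it}W^2)$. With $g=e^{-it}/H=1/(be^{it}-\beta)$, the two limits are therefore
\begin{equation}\label{eq:melnikov}
\Re\int_\R\frac{2i\,g\,d\zeta}{(\zeta-s)^2}\qquad\text{and}\qquad
\Re\int_\R\frac{12i\,g\dot\zeta\,d\zeta}{(\zeta-s)^4}.
\end{equation}

Since $\Re\dot\zeta>0$, the point $Z=e^{i\zeta}$ traces a positively oriented analytic Jordan curve. Since $\zeta_2>0$, for $j=2,4$ we have
\[
\sum_{n\in\Z}(\zeta+2\pi n-s)^{-j}=\frac{(-i)^j}{(j-1)!}\sum_{l\ge1}l^{j-1}Z^le^{-ils}.
\]
Suppose one expression in (\ref{eq:melnikov}) vanishes for all real $s$, and let $\Psi$ be $g$ or $g\dot\zeta$ accordingly. Comparing Fourier coefficients gives $\oint\Psi Z^{l-1}dZ=0$ for all $l\ge1$. The Cauchy integral of $\Psi$ then vanishes outside the curve, so $\Psi$ extends holomorphically inside. By the argument principle, its winding number is nonnegative. But $g$ has winding number $-1$ because $\beta<b$, and so does $g\dot\zeta$ because $\Re\dot\zeta>0$. This is a contradiction.

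Thus $\int_0^{2\pi}(\Delta')^2ds$ and $\int_0^{2\pi}(M'-1)^2ds$ are positive for all small $\alpha>0$. Both are analytic in $\alpha\in(0,1)$, and the lemma follows.
\end{proof}

\subsubsection{Strong feedback}

The next lemma is needed only for Theorem~\ref{thm:srb}. It shows that when $b$ and $\alpha$ are near $1$, a spike resets the oscillator almost completely.

\begin{lemma}\label{lem:strong}
Fix $0<\alpha<1$ and let $b\downarrow1$. Then $\beta_*\to0$ and, with all derivatives,
\[
M\to M_\alpha,\qquad \Delta\to M_\alpha-\mathrm{id},\qquad \frac{K}{C_\alpha\beta_*^2}\to\Phi_\alpha ,
\]
where $C_\alpha>0$. There are $r_*$, $s_*$ and $\lambda\in(0,1]$, depending on $\alpha$, such that
\begin{equation}\label{eq:reset}
M_\alpha(r_*+r)=s_*+\mathcal N(r)\pmod{2\pi},\qquad \mathcal N(r)=2\arctan\big(\lambda\tan(r/2)\big).
\end{equation}
As $\alpha\to1$ we have $\lambda\to0$. Also $\Phi_\alpha$ converges, with all derivatives on compact subsets of $(0,2\pi)$, to
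\[
\Phi(\phi)=\sin\phi+\tfrac16\phi(\pi-\phi)(2\pi-\phi).
\]
\end{lemma}

\begin{proof}
At $(b,\beta)=(1,0)$ the orbit $\Gamma$ is $y=0$, and $\Omega=\sqrt{1-\alpha^2}$. Put $b_1=(1-\Omega)/\alpha\in(0,1)$, which is the time average of $\cos u$ on $\Gamma$. Solving $\dot u=X$ gives
\begin{equation}\label{eq:kepler}
e^{iu}=\frac{e^{i\vt}+b_1}{1+b_1e^{i\vt}},\qquad
u=\vt+2\sum_{n\ge1}\frac{(-b_1)^n}{n}\sin n\vt,\qquad
X=\frac{\Omega^2}{1+\alpha\cos\vt}.
\end{equation}
By the implicit function theorem, the equation $h(\pi)=0$ defines an analytic curve $b=1+b_1\beta+O(\beta^2)$. For small $\beta>0$ this is the threshold of Lemma~\ref{lem:threshold}, by the uniqueness proved there. The constructions of $M$, $\Delta$ and $K$ remain valid and analytic along this curve at $\beta=0$.

\emph{The function $K$.} Along the curve, $Y=\beta(\cos u-b_1)+O(\beta^2)=\beta(\Omega-X)/\alpha+O(\beta^2)$ on $\Gamma$. Hence
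\[
y_\Gamma=\beta\sum_{n\ge1}a_n\sin n\vt+O(\beta^2),\qquad a_n=-\frac{2(-b_1)^n}{n\alpha}.
\]
To first order in $\beta$, we have $F=\beta\cos\vt/\Omega+\mathrm{const}$ and $F_y\,du=y_\Gamma\,d\vt/\Omega$. So
\[
P(1+F)=\mathrm{const}+\frac\beta\Omega\Big(\cos\vt+\sum_{n\ge1}\frac{a_n}{n}\cos n\vt\Big)+O(\beta^2).
\]
The constant contributes only $O(\beta^3)$ to (\ref{eq:K}). Thus $K=C_\alpha\beta^2\Phi_\alpha+O(\beta^3)$, with
\[
\Phi_\alpha(\phi)=\frac{b_1}{\alpha}\sin\phi+\frac2{\alpha^2}\sum_{n\ge1}\frac{b_1^{2n}}{n^3}\sin n\phi .
\]
As $\alpha\to1$ we have $b_1\to1$, and this series tends to the Fourier series of $\Phi$. The derivatives converge locally because $\sum Z^n/n^3$ extends holomorphically to the complement of $[1,\infty)$.

\emph{The form of $M_\alpha$.} At $(b,\beta)=(1,0)$ the substitutions in Lemma~\ref{lem:normal} are trivial. We have $\xi=\tan(y/2)/\Omega$ and $\sigma'=1$ exactly, so $\Delta=M_\alpha-\mathrm{id}$. The variable $y$ is autonomous, and $\dot u=\cos y-\alpha\cos u$ is a Riccati equation for $e^{iu}$. By (\ref{eq:kepler}), the circle diffeomorphism $M_\alpha$ is a limit of M\"obius maps and so is M\"obius. This gives (\ref{eq:reset}) with $\lambda=\min M_\alpha'$.

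\emph{The size of $\lambda$.} The variational equation and $d\vt/du=\Omega/X$ give, along any orbit,
\[
\log M_\alpha'=\int_0^{2\pi}\frac{\alpha\sin u}{X}\,dy,\qquad \frac{du}{dy}=-1+\frac{X}{1-\cos y}.
\]
Let $y_\alpha=\arccos\alpha<\pi/4$, and consider the wedge $-3y/4\le u\le-y/4$, $4y_\alpha\le y\le\pi$. On the side $u=-y/4$ we have $X\le\sin^2(y/4)<\frac34(1-\cos y)$. On the side $u=-3y/4$ we have $X\ge\alpha(1-\cos u)\ge\frac9{16}\alpha(1-\cos y)>\frac14(1-\cos y)$. So an orbit that is in the wedge at $y=4y_\alpha$ stays there until $y=\pi$.

This orbit then remains in $-\pi<u<0$ until $y=2\pi-y_\alpha$. Indeed, $\dot u<0$ at $u=0$ in this range. The bound $du/dy>-1$ keeps $u>-\pi$ until $y=\pi+y_\alpha$, and after that $\dot u>0$ at $u=-\pi$.

The integrand is therefore negative on $[4y_\alpha,2\pi-y_\alpha]$. In the wedge it is at most $-C/y$ for an absolute constant $C>0$, since $X\le y^2$ there. It is everywhere at most $1/\Omega=1/\sin y_\alpha$. Hence
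\[
\log\lambda\le\frac{5y_\alpha}{\sin y_\alpha}-C\log\frac{\pi}{4y_\alpha}\longrightarrow-\infty .\qedhere
\]
\end{proof}

\subsection{OEEO chain}

We now move just above the threshold and couple two pairs. Fix $\alpha$, $b$ and a real number $a$. For large $m$, put
\[
\ell=2\pi(m-1)+a,\qquad \e=\pi/\ell,
\]
and define $\beta_m$ by $\mu=\e^2$. Let $c=\kappa\e^3$. Since $2m\e\to1$ and our limits are locally uniform in $\kappa$, the choice $c=\kappa/(2m)^3$ gives the same limits.

Use the coordinates of Lemma~\ref{lem:normal} for the pairs $(x,y_1)$ and $(z,y_2)$, and write $\xi_i=-\e\cot\e\sigma_i$. Then $\sigma_i$ has period $\ell$, and cell $i$ fires when $\sigma_i$ is near a multiple of $\ell$. We work with real lifts of $\vt_i$ and $\sigma_i$. Let $R=\e^{-1/2}$ and let $\Sigma$ be the section $\sigma_1=R$. For an integer $k$, we use on $\Sigma$ the coordinates
\[
s_1=\vt_1-\sigma_1,\qquad s_2=\vt_2-\sigma_2,\qquad \phi=\vt_1-\vt_2+2\pi k .
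\]
Note that
\begin{equation}\label{eq:lag}
\sigma_2-\sigma_1=2\pi k-\phi+s_1-s_2 ,
\end{equation}
so cell 2 leads by about $k$ oscillator cycles. Let $T_{m,k}$ be the map that follows the flow until $\sigma_1=\ell+R$ and then subtracts $(2\pi(m-1),\ell)$ from each $(\vt_i,\sigma_i)$. Since $x=u+y+\pi/2$, its fixed points are $1{:}m$ orbits.

The limit of this map is built from two spikes and a drift:
\begin{align*}
\mathcal S_1(s_1,s_2,\phi)&=\big(M(s_1+a),\ s_2,\ \phi+\Delta(s_1+a)\big),\\
\mathcal S_2(s_1,s_2,\phi)&=\big(s_1,\ M(s_2+a),\ \phi-\Delta(s_2+a)\big),\\
\mathcal D_w(s_1,s_2,\phi)&=\big(s_1+w\kappa K(\phi),\ s_2-w\kappa K(\phi),\ \phi\big).
\end{align*}

\begin{lemma}\label{lem:return}
Fix $\theta_0>0$. Suppose that $k=0$ or $\theta_0\le k/m\le1-\theta_0$, and put
\[
w=\frac km-\frac1{2\pi}\sin\frac{2\pi k}{m},\qquad T_w=\mathcal S_1\circ\mathcal D_w\circ\mathcal S_2\circ\mathcal D_{1-w}.
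\]
As $m\to\infty$, $T_{m,k}-T_w\to0$ with all derivatives in $(s_1,s_2,\phi,\kappa)$, uniformly on compact sets and in $k$. For $k=0$, the same holds if the flow is stopped at $\sigma_2=\ell+R$.
\end{lemma}

\begin{proof}
Since $d\xi/d\sigma=\mu+\xi^2=\e^2/\sin^2\e\sigma$, the chain takes the form
\begin{equation}\label{eq:scaled}
\begin{aligned}
\vt_i'&=1+A(\vt_i,\sigma_i)+O(\e^3),\\
\sigma_i'&=1+B(\vt_i,\sigma_i)+\kappa\e\,(\sin^2\e\sigma_i+\e^2\cos^2\e\sigma_i)\,J_i .
\end{aligned}
\end{equation}
Here $J_i=\Omega^{-1}\sin(y_{3-i}-y_i)\,\partial_{y_i}\arctan\xi_i$, where the derivative is taken with the oscillator fixed. The vector field $\partial_\sigma=(\mu+\xi^2)\partial_\xi$ is smooth on $\R\cup\{\infty\}$, uniformly in $\mu$. So $J_i$ has bounded derivatives, and the $O(\e^3)$ estimate also holds for derivatives.

By (\ref{eq:normal}), $A=O_2$ and $B=O_4/(\mu+\xi^2)$. Differentiation in $\vt$ or $\sigma$ does not lower the weight. Therefore $A$, $B$ and each of their derivatives are
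\begin{equation}\label{eq:decay}
O\big((1+\operatorname{dist}(\sigma,\ell\Z))^{-2}\big).
\end{equation}
On bounded sets of $\sigma$, they converge to the corresponding functions at threshold.

Start the clock at $\tau=R$. The \emph{window} of cell 1 is $|\tau-\ell|\le R$, and that of cell 2 is $|\tau-\ell+2\pi k|\le R$. We follow the deviations of $\vt_1,\sigma_1$ from $\tau$, and of $\vt_2,\sigma_2$ from $\tau+2\pi k$. They are bounded at the start.

\emph{Outside the windows.} While the deviations are bounded, $A$ and $B$ contribute $O(1/R)$ in total. The coupling contributes $O(1)$, with a constant that does not depend on the deviations. So the deviations stay bounded, $\xi_i=o(1)$, and each $\vt_i-\tau$ is constant up to $o(1)$. On $\Gamma$ we have $\partial_y\xi=\bar\gamma_2P(1+F)$. Thus, up to $o(1)$, $J_1$ and $J_2$ are $2\pi$-periodic in $\tau$, and by (\ref{eq:K}) their means are $-\frac2\pi K(\phi)$ and $\frac2\pi K(\phi)$.

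In the factor $\sin^2\e\sigma_i$ we may drop the deviation, at a total cost of $O(\e)$. Integration by parts then shows that the mean-zero part of $J_i$ contributes $O(\e)$. So, up to $o(1)$, $s_1$ and $s_2$ change by $\kappa K(\phi)$ and $-\kappa K(\phi)$ times $\frac2\pi\int\e\sin^2\e\sigma_i\,d\tau$. For both cells, this last factor is $1-w+o(1)$ before the window of cell 2, and $w+o(1)$ between the windows. This gives $\mathcal D_{1-w}$ and $\mathcal D_w$.

\emph{Inside a window.} The coupling contributes $O(\e R)=o(1)$, and the deviations of a cell that is not firing change by $o(1)$. For a firing cell, subtract $(2\pi(m-1),\ell)$ from $(\vt_i,\sigma_i)$, which adds $a$ to $s_i$. Shift time so that the window is $[-R,R]$, and fix a large $\tau_0$.

By (\ref{eq:decay}), the deviations change by $O(1/\tau_0)+o(1)$ on $[-R,-\tau_0]$. On $[-\tau_0,\tau_0]$, the solution is within $o(1)$ of a solution at threshold. The deviations of that solution are bounded independently of $\tau_0$, so the first estimate applies again on $[\tau_0,R]$. Solutions at threshold obey the same estimates for $|\tau|\ge\tau_0$. Letting $m\to\infty$ and then $\tau_0\to\infty$ gives $\mathcal S_i$, by (\ref{eq:scatter}). When $k=0$ the windows coincide, and the argument applies to each cell separately.

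A further bounded time, forward or backward, brings the solution to the final section. During this time $\vt_i'$ and $\sigma_i'$ are $1+o(1)$, so the crossing is uniformly transverse and $(s_1,s_2,\phi)$ changes by $o(1)$. This proves uniform convergence.

\emph{Derivatives.} Along the solution, each derivative of the right side of (\ref{eq:scaled}), in the variables or in $\kappa$, has a bounded integral over the whole passage. This follows from (\ref{eq:decay}) and $\e\ell=\pi$. Gronwall's inequality, applied to the successive variational equations, bounds every derivative of $T_{m,k}$ independently of $m$ and $k$. Uniform convergence and these bounds give convergence of all derivatives.
\end{proof}

For Theorem~\ref{thm:main}, let $\alpha\notin\mathcal E$. Then $r-M(r)$ is a nonconstant periodic function, and $(M'-1)\Delta'$ has finitely many zeros in a period. Choose $a$ in the range of $r-M(r)$, different from its values at these zeros. Every solution of $r-M(r)=a$ then has $M'(r)\ne1$ and $\Delta'(r)\ne0$. Take a solution $r_*$ at which $r-M(r)$ increases, and put
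\[
s_*=M(r_*)=r_*-a,\qquad \lambda=M'(r_*)\in(0,1),\qquad \delta=\Delta'(r_*)\ne0 .
\]
By Lemma~\ref{lem:return} with $\kappa=0$, the circle $\sigma=R$ is a global section for the OE pair, and its return map converges to $s\mapsto M(s+a)$. The fixed point $s_*$ gives the hyperbolic attracting $1{:}m$ orbit of the pair.

\subsubsection{Multistability}

We prove Theorem~\ref{thm:main}(a). Let $\theta_0\le k/m\le\frac12-\theta_0$, so that $w$ stays below and away from $1/2$. The function
\[
K_w(\phi)=(1-w)K(\phi)+wK\big(\phi-\Delta(r_*)\big)
\]
has mean zero, and $\max|K_w|\ge(1-2w)\max|K|>0$. So there are $\phi_-<\phi_+<\phi_-+2\pi$ with
\begin{equation}\label{eq:signs}
\delta K_w(\phi_-)>0>\delta K_w(\phi_+).
\end{equation}
By compactness, we can split the range of $k/m$ into finitely many closed intervals and use a fixed choice of $\phi_\pm$ on each.

At $\kappa=0$, the line $s_1=s_2=s_*$ consists of fixed points of $T_w$, and both normal multipliers equal $\lambda$. For small $\kappa$ and large $m$, the map $T_{m,k}$ therefore has an attracting, locally invariant curve over any fixed bounded range of $\phi$. This curve is within $O(\kappa)+o(1)$ of the line in $C^1$, and it contains all nearby fixed points.

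We compute the motion on this curve. Let $r_i$ be the argument of $M$ in $\mathcal S_i$. Between two of its spikes, cell 1 receives the total drift $\kappa K_w(\phi)$ and cell 2 receives $-\kappa K_w(\phi)$, to first order in $\kappa$. Invariance gives
\[
r_{1,2}-r_*=\lambda(r_{1,2}-r_*)\pm\kappa K_w(\phi)+O(\kappa^2)+o(1).
\]
The change of $\phi$ is $\Delta(r_1)-\Delta(r_2)+o(1)$. So the restriction of $T_{m,k}$ to the curve is an increasing map
\[
\phi\mapsto\phi+\frac{2\kappa\delta}{1-\lambda}K_w(\phi)+O(\kappa^2)+o(1),
\]
uniformly in $k$. By (\ref{eq:signs}), it sends $[\phi_-,\phi_+]$ into its interior when $\kappa$ is small and $m$ is then large.

There are finitely many fixed points in this interval. Indeed, $T_{m,k}$ is analytic, since both pairs are near $\Gamma$ on this part of $\Sigma$. Two of the fixed point equations determine $s_1,s_2$ as analytic functions of $\phi$. The third is then an analytic equation in $\phi$, and it fails at $\phi_-$. At one of the fixed points, the displacement along the curve must change from positive to negative. That point is asymptotically stable on the curve, and hence for $T_{m,k}$.

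It remains to count. If $k$ and $k'$ give the same point of $\Sigma$, then the values of $s_i$ agree, and by (\ref{eq:lag}) the values of $\phi$ differ by $2\pi(k-k')$. This is impossible when $k\ne k'$ use the same $\phi_\pm$, and in any case it forces $|k-k'|$ to be bounded. So there are only boundedly many coincidences, and we have $(\frac12-2\theta_0)m-O(1)$ distinct orbits.

On each of them, $y_1$ fires a fraction $k/m+o(1)\in(0,\frac12)$ of a period after $y_2$. So none is synchronous, and exchanging the two pairs gives as many new orbits. The total is $(1-4\theta_0)m-O(1)$. Taking $4\theta_0<\min(\rho,1)$ proves part (a).

\subsubsection{Loss of synchrony and horseshoes}

We prove Theorem~\ref{thm:main}(b), using $k=0$. The limit map is
\begin{equation}\label{eq:T0}
T_0(s_1,s_2,\phi)=\big(M(r_1),\,M(r_2),\,\phi+\Delta(r_1)-\Delta(r_2)\big),\qquad r_{1,2}=s_{1,2}+a\pm\kappa K(\phi).
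\end{equation}
The return map of the OE pair is a circle diffeomorphism with a fixed point, so all its periodic points are fixed. For large $m$, each synchronous periodic orbit thus corresponds to a solution of $r-M(r)=a$. There the linearization of $T_0$ acts on $(s_1-s_2,\phi)$ with
\[
\det=M'(r),\qquad \operatorname{trace}=1+M'(r)+2\kappa K'(0)\Delta'(r).
\]
There are finitely many such $r$ in a period, and $K'(0)\Delta'(r)\ne0$ at each. For large $\kappa$, each has a multiplier outside the unit circle. By Lemma~\ref{lem:return}, every synchronous periodic orbit is unstable for large $m$.

Now take any integer sequence with $|k_n|\le N$. We look for an orbit of $T_0$ whose $n$th point is $(M(r_1^n),M(r_2^n),p_n/\kappa)$, where
\[
r_{1,2}^n=r_*+g_n\pm(2\pi k_n+e_n).
\]
Write $M_n^\pm=M(r_*+g_n\pm e_n)$, and define $\Delta_n^\pm$ in the same way. The orbit equations are
\begin{equation}\label{eq:anti}
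\begin{aligned}
g_{n+1}&=\tfrac12(M_n^++M_n^-)-s_*,\\
\kappa K(p_n/\kappa)&=2\pi(k_{n+1}-k_n)+e_{n+1}-\tfrac12(M_n^+-M_n^-),\\
\Delta_n^+-\Delta_n^-&=(p_n-p_{n-1})/\kappa .
\end{aligned}
\end{equation}
As equations for bounded sequences, these are smooth in $1/\kappa$ up to $1/\kappa=0$. At that value they have the solution
\[
g_n=e_n=0,\qquad p_n=2\pi(k_{n+1}-k_n)/K'(0).
\]
The linearization there is
\[
(g,e,p)\mapsto\big(g_{n+1}-\lambda g_n,\ \ K'(0)p_n-e_{n+1}+\lambda e_n,\ \ 2\delta e_n\big).
\]
It does not depend on the code. It is invertible on bounded sequences because $0<\lambda<1$, $\delta\ne0$ and $K'(0)\ne0$.

The implicit function theorem now gives, for all large $\kappa$ and uniformly in the code, a locally unique solution within $O(1/\kappa)$ of this one. By uniqueness, it commutes with the shift, and by uniqueness and compactness it depends continuously on the code in the product topology. Different codes give different orbits. So we obtain a compact invariant set conjugate to the full shift. The linearizations of (\ref{eq:anti}) along it have uniformly bounded inverses, and the criterion in Section II shows that it is uniformly hyperbolic. It therefore persists for $T_{m,0}$ when $m$ is large.

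By (\ref{eq:lag}), $\sigma_2-\sigma_1$ is close to $4\pi k_n$ at the $n$th return. So the coding remains one-to-one after projection to the torus. Finally, adding $2\pi$ to $r_i$ adds one oscillator cycle before the corresponding spike. This gives the stated numbers of cycles and completes the proof of Theorem~\ref{thm:main}.

\subsubsection{Heterogeneity}

The constructions of the stable orbits and the horseshoe used only that the return map is analytic and $C^2$ close to $T_w$. For each fixed $m$, they therefore survive all sufficiently small changes of the parameters. This includes giving the oscillators different frequencies $1\pm d$, as in \cite{OE}. The allowed size of $d$ depends on $m$.

\subsection{Chaotic attractors}

We prove Theorem~\ref{thm:srb}. Let $\hat T_m$ be the map that starts on $\Sigma$ with $k=0$, follows the flow until $\sigma_2=\ell+R$, and then exchanges the two pairs. By the symmetry of (\ref{eq:chain}), its square is the second return map to $\Sigma$. By Lemma~\ref{lem:return}, it converges to $T_0$ followed by $(s_1,s_2,\phi)\mapsto(s_2,s_1,-\phi)$.

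Take $r_*$ and $s_*$ from Lemma~\ref{lem:strong}, and put $a=r_*-s_*$ and $\kappa=\varkappa/(C_\alpha\beta_*^2)$. After each step, we choose the lifts of $\vt_i$ so that $e_i=s_i-s_*$ lies in $(-\pi,\pi)$. This choice does not affect $\phi-e_1+e_2=\sigma_1-\sigma_2$. Let $b\downarrow1$ in (\ref{eq:T0}) and use $\Delta\to M_\alpha-\mathrm{id}$. The limiting map is
\begin{equation}\label{eq:mob}
\begin{gathered}
\hat e_1=\mathcal N\big(e_2-\varkappa\Phi_\alpha(\phi)\big),\qquad
\hat e_2=\mathcal N\big(e_1+\varkappa\Phi_\alpha(\phi)\big),\\
\hat\phi=2\varkappa\Phi_\alpha(\phi)-\phi+e_1-e_2+\hat e_1-\hat e_2 .
\end{gathered}
\end{equation}
Extend $\Phi$ periodically. As $\alpha\to1$, the map (\ref{eq:mob}) converges to
\begin{equation}\label{eq:sing}
(\phi,e_1,e_2)\mapsto\big(G(\phi)+e_1-e_2,\,0,\,0\big),\qquad G(\phi)=2\varkappa\Phi(\phi)-\phi .
\end{equation}
Both limits hold with all derivatives, including those in $\varkappa$, on compact sets where $\phi\notin2\pi\Z$ and the arguments of $\mathcal N$ avoid $\pi+2\pi\Z$.

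We next find the quadratic family inside (\ref{eq:sing}). On $(0,\pi)$ we have $\Phi''=\phi-\pi-\sin\phi<0$, and $\Phi$ vanishes at both ends. So $\Phi$ has a positive nondegenerate maximum at some $\phi_0\in(0,\pi)$. For an integer $j$ and large $\varkappa$, the function $G$ has a critical point $\phi_c=2\pi j+\phi_0+O(1/\varkappa)$, and $\phi_c-2\pi j$ is analytic in $1/\varkappa$. Put
\[
\Lambda=-\tfrac12G''(\phi_c)=\varkappa|\Phi''(\phi_c)|,\qquad
q=\Lambda\big(G(\phi_c)-\phi_c\big)=2\Lambda\big(\varkappa\Phi(\phi_c)-\phi_c\big).
\]
For large $j$, the value $q$ runs through $[1.5,1.6]$ on an interval where $\varkappa\sim2\pi j/\Phi(\phi_0)$. On that interval $dq/d\varkappa$ is of order $j$, and the higher derivatives of $q$ are bounded. We may therefore use $q$ as the parameter. Rescale by
\[
V_0=\Lambda(\phi-\phi_c)\in I=[-1.7,1.7],\qquad (V_1,V_2)=100\Lambda(e_1,e_2)\in\mathbb D .
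\]
By Taylor's formula, (\ref{eq:sing}) becomes $(f_q,0,0)+O(1/j)$ in $C^3$, jointly in $V$ and $q$, where
\[
f_q(V)=q-V_0^2+\frac{V_1-V_2}{100}.
\]
On this box, both $\phi$ and $\varkappa\Phi(\phi)$ equal $2\pi j+\phi_0+O(1/j)$. Since $0<\phi_0<\pi$, the box lies in the region where the limits above are valid.

We check the hypotheses of the rank one theorem. The map $f_q$ sends $I\times\mathbb D$ into the interior of $I$, and (iii) is clear. Let $p(q)$ be the positive fixed point of $q-V_0^2$, and let $q_*\in(1.5,1.6)$ be the real root of $q^3-2q^2+2q-2$. At $q_*$ the critical orbit is
\[
0\mapsto q\mapsto q-q^2=-p\mapsto p,
\]
and $p$ is repelling because $2p>1$. A nonrepelling cycle of a real quadratic map must attract the critical point, so there is none. The Schwarzian derivative is negative, and (i) follows. Condition (ii) holds because
\[
\frac{d}{dq}\big(q-q^2+p(q)\big)=1-2q+\frac1{1+2p}<0 .
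\]
Finally, the Jacobian determinant of (\ref{eq:mob}) is, up to sign, the product of the two values of
\[
\mathcal N'(r)=\frac{\lambda}{\cos^2(r/2)+\lambda^2\sin^2(r/2)} .
\]
Here $r=\pm\phi_0+O(1/j)$ modulo $2\pi$. So the determinant varies over the box by a factor $1+O(1/j)$, uniformly in $\lambda$.

Choose $j$ large, then $\alpha$ close to $1$, then $b$ close to $1$, and then $m$ large. The rescaled maps $\hat T_m$ are embeddings of the box into its interior. They are as $C^3$ close to $(f_q,0,0)$ as required, and their determinants vary by a factor less than $2$. The rank one theorem gives an SRB measure for a positive-measure set of $q$, and hence of $c=\varkappa\e^3/(C_\alpha\beta_*^2)$.

On the box, $\sigma_1-\sigma_2$ is close to $2\pi j+\phi_0$, so the attracting set contains no synchronous solution. The map $\hat T_m$ is $C^1$ close to a map of rank at most one, so it contracts all two-dimensional areas. The other two exponents of the SRB measure are therefore negative. By the result quoted in Section II, a subset of $\Sigma$ of positive volume has a positive exponent. Carrying the measure and this subset along the flow proves Theorem~\ref{thm:srb}.

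\section{Discussion}

We have shown that two excitable cells are enough to give a pair of identical oscillators any number of stable rhythms. If each E cell fires once in $m$ cycles, the chain can have almost $m$ of them. The same OE pairs, joined by a larger coupling that is still of order $m^{-3}$, lose synchrony and support every sequence of spike lags in a prescribed bounded range. Both statements hold at the excitability $b=1.1$ used in \cite{OE}, near all but a discrete set of points of the firing threshold. The observations about synchrony in that paper therefore cannot hold for all $c_{ee}\in(0,1)$. This does not conflict with its computations at $c_{ee}=0.5$.

Several questions remain. Our proofs give no explicit bound on how large $m$ must be, and we do not know whether $\mathcal E$ is empty. We have not shown that the range of $b$ in Theorem~\ref{thm:srb} reaches $1.1$, and we have not proved chaos at the particular point simulated in \cite{OE}. It would also be interesting to return to the Morris--Lecar chain studied there. A saddle-node of subthreshold oscillations and a phase-dependent effect of each spike are not special to phase models, which suggests looking for the same behavior just above its firing threshold.

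\end{document}
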